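# Optimal Data-dependent Sample Complexity of Recurrent Networks via Stable Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei and Ma (2019) bounded the test error of a recurrent network of any width in terms of its weight norms, its margin $\gamma$, and the largest norm $\sigma$ of its Jacobians on the training data. For sequences of length $r$ and constant margin, their bound needs about $\sigma^4r^9$ samples. We determine how far it can be improved for tanh networks. The answer is governed by $R=\sigma^2r^2+\sigma r/\gamma$ and the input dimension $d$. When $d$ is unrestricted, the sample complexity is $\widetilde\Theta(R^2)$, so the optimal exponents of $r$ and $\sigma$ are both four. When $\ln^2R\le d\le R^{o(1)}$, it is $R^{(\kappa+o(1))/\ln\log_dR}$ with $\kappa=(\ln3)/3$. This is smaller than every power of $R$ and larger than every power of $\ln R$. The upper bounds hold for every network that meets the conditions on the training data, and the lower bounds hold for every learning algorithm. Our main construction is a constant-size network that amplifies a signal of size about $1/R$ while its Jacobians stay below $\sigma$ for both signs of the signal.

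## 1 Introduction

Generalization bounds that use only weight norms pay for a worst-case Lipschitz constant. For a recurrent neural network (RNN), this constant can be exponential in the sequence length $r$. Wei and Ma (2019) replaced it by Jacobian norms measured on the training data. Their RNN bound neither counts parameters nor assumes contraction. If the weight norms are constant and the Jacobians share a bound $\sigma$, it gives test error

$$\widetilde O\left(\frac{r^{3/2}(\sigma/\gamma+r^3\sigma^2)}{\sqrt n}\right).\tag{1}$$

The $\sigma^2$ term is the cost of keeping the Jacobians themselves under control, so it might be an artifact of the proof. The proof also covers each time step separately, so one might hope that weight sharing reduces the powers of $r$ to logarithms. We settle both questions for tanh networks.

**Theorem 1.1 (simplified version of Theorems 7.1 and 7.2).** *Consider tanh RNNs of unlimited width whose weight norms, as measured by Wei and Ma, are at most a large constant. Let $\sigma$ exceed an absolute constant, let $\gamma\le1$, and put*

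$$R=\sigma^2r^2+\sigma r/\gamma,\qquad \kappa=\frac{\ln3}{3}.$$

*Assume $r\ge C\ln^2R$ for a large absolute constant $C$.*

1. *The sample complexity is $\widetilde O(R^2)$ for every input dimension $d$, and $\widetilde\Omega(R^2)$ when $d\ge R^2$.*
2. *If $d\ge\ln^2R$ and $\log_dR\to\infty$, the sample complexity is*
$$R^{\frac{\kappa+o(1)}{\ln\log_dR}}.$$

Part 1 improves the sample size $\sigma^4r^9+\sigma^2r^3/\gamma^2$ required by (1) to $\sigma^4r^4+\sigma^2r^2/\gamma^2$, and shows that no exponent can be lowered further. In particular, the $\sigma^2$ term in (1) is necessary, even for a learner that does not rely on uniform convergence.

Part 2 shows that polynomial dependence on length requires polynomially large input dimension, although the width is unlimited. A polylogarithmic bound is still impossible. For constant $\sigma,\gamma$ and $d=\lceil\ln^2r\rceil$, the answer is $r^{(0.732\ldots+o(1))/\ln\ln r}$.

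The difficulty in the lower bound is that a network must magnify tiny differences in order to fit many labels, and the usual ways of magnifying have large Jacobians. The difficulty in the upper bound is that the usual covers of a norm ball have entropy polynomial in the inverse resolution.

We make three technical contributions.

1. We build an amplifier whose two trajectories move apart although the dynamics contract along each of them (Theorem 5.2).
2. We store many labels within a constant norm budget, using a ternary tree of products (Theorem 5.3).
3. We prove a covering bound which shows that this tree is asymptotically optimal (Theorem 6.5).

## 2 Related Work

Bartlett et al. (2017) and Golowich et al. (2018) show that a product of norms is unavoidable when only the weights are constrained. Arora et al. (2018), Nagarajan and Kolter (2019), and Wei and Ma (2019) avoid this product by measuring stability on the data.

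The closest follow-up is the all-layer margin of Wei and Ma (2020). It gives faster rates in $n$ for feedforward networks, but its Jacobian form keeps the triple sum behind the $r^3\sigma^2$ term in (1). Our Lemma A.1 uses their idea of viewing a nearby network as a perturbation applied at every layer. We know of no earlier matching lower bound for the RNN class of Wei and Ma, and no subpolynomial upper bound.

Koiran and Sontag (1998) prove a VC lower bound for RNNs that is linear in the length. Chen et al. (2019) give bounds that depend on width and spectral norms. Fathollah Pour and Ashtiani (2023) obtain logarithmic dependence on length for noisy networks with a fixed number of weights. Rácz et al. (2024) obtain length-independent bounds for stable state-space models. Our class is noiseless, has unlimited width, and may be unstable away from the data.

Pan et al. (2024) study the entropy of fading-memory systems that RNNs are asked to approximate. Wang et al. (2026) study width-independent compression of analytic networks. The classical entropy estimates for analytic functions (Kolmogorov and Tikhomirov, 1961) concern a fixed number of variables, whereas our number of variables exceeds the logarithm of the inverse resolution.

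Several ingredients are borrowed.

- Multiplication by a few smooth neurons appears in Lin et al. (2017).
- Lemma 6.3 is a form of the sparse tensor construction of Smolyak (1963).
- Slow passage through a bifurcation is a known way to amplify a small bias (Kondepudi and Nelson, 1985).
- It is classical in switched systems that an average of stable matrices can be unstable (Liberzon, 2003).

## 3 Notation

An input is a sequence $x=(x_1,\dots,x_r)$ in the unit ball of $\mathbb R^d$, with label $y\in\{\pm1\}$. An RNN computes

$$h_0=0,\qquad h_t=\tanh(Wh_{t-1}+Ux_t),\qquad F(x)=\langle Y,h_r\rangle.$$

Write $\|W\|_{1,1}=\sum_{j,i}|W_{ji}|$ and $\|U^\top\|_{2,1}=\sum_j\|U_j\|$, where $U_j$ is row $j$ and $\|\cdot\|$ is the Euclidean norm. For $b\ge2$, let $\mathcal F$ contain the RNNs of all finite widths with

$$\|W\|_{1,1}\le b,\qquad\|U^\top\|_{2,1}\le b,\qquad\|Y\|\le b.$$

Let $S_t=\operatorname{diag}(1-h_t^2)$. The Jacobian of $h_t$ with respect to $h_s$ is $Q_{t\leftarrow s}=S_tW\cdots S_{s+1}W$, with $Q_{t\leftarrow t}=I$. Given $\sigma\ge1$ and $0<\gamma\le1$, we say that $F$ **certifies** $(x,y)$ if

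$$yF(x)\ge\gamma\quad\text{and}\quad\|Q_{t\leftarrow s}(x)\|_{\rm op}\le\sigma\ \text{ for all }1\le s\le t\le r.$$

These are the conditions of Wei and Ma for two classes. Their remaining interlayer Jacobians are bounded by $\mathrm{poly}(b)\,\sigma$, and the hidden norms satisfy $\|h_t\|_1\le2b$ automatically.

We use two notions of sample complexity.

- $n_{\rm all}$ is the least $n$ such that, for every distribution, with probability at least $0.9$, every $F\in\mathcal F$ that certifies the $n$ training examples has test error at most $0.1$.
- $n_{\rm best}$ is the least $n$ for which some learner has expected test error at most $0.2$ on every distribution that some $F\in\mathcal F$ certifies almost surely.

Returning any certifying network shows that $n_{\rm best}\le n_{\rm all}$. Theorem 1.1 holds for both. We say that $\mathcal F$ **shatters** a set of sequences if every labeling of the set is certified by some $F\in\mathcal F$.

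## 4 Overview of Main Results and Proof Techniques

This section is informal. Suppose that every step of an RNN is perturbed by $\zeta$. To first order, the state moves by at most $\sigma r\zeta$. The curvature of tanh then adds a perturbation of order $(\sigma r\zeta)^2$, which is harmless when $\zeta\lesssim(\sigma r)^{-2}$. The label is preserved if also $\sigma r\zeta\lesssim\gamma$. So a certified prediction is insensitive to perturbations much smaller than $1/R$. We show that this resolution is attained, and then count how many labels can be stored at it.

### 4.1 Overview of Stable Amplification

Consider the planar recursion $z\mapsto z+g\Psi(z,\lambda)$, where the input supplies $\lambda$ and

$$\Psi(z,\lambda)=\big(\lambda z_1+2z_1z_2,\ \ \lambda^2-z_1^2-3\lambda z_2\big).\tag{2}$$

It sends $\pm\lambda e_1$ to $\pm(\lambda+g\lambda^2)e_1$, so these two points move apart. The derivatives of $\Psi$ at the two points are $\lambda A_{\pm1}$, where

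$$A_y=\begin{pmatrix}1&2y\\-2y&-3\end{pmatrix}.$$

Both matrices have the double eigenvalue $-1$, while their average has the eigenvalue $+1$. The expansion therefore takes place between the trajectories, where no Jacobian is measured.

With gain $g\approx\sigma$, about $r$ iterations amplify a displacement of size $1/(\sigma r)$. Such a displacement can be accumulated beforehand from a signal of size $1/(\sigma r)^2$.

### 4.2 Overview of Storage and Covering

If $e^l$ units share a constant norm budget, each has weights of size about $e^{-l}$. The degree-$m$ term of its activation is then attenuated by $e^{-ml}$. Such terms can produce $e^l$ independent functions from $m$ families of size $e^{l/m}$. If $e^{-E(l)}$ is the resulting amplitude, then

$$E(l)=ml+mE(l/m),\qquad\text{so}\qquad E(l)\approx\frac m{\ln m}\,l\ln\frac l{\ln d}.$$

The best integer is $m=3$. Solving $E(l)=\ln R$ gives part 2 of Theorem 1.1.

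For the upper bound, the same recursion shows that the hidden units of any one network lie near a space of low dimension. This is not enough, because the space depends on the network, and counting the weights between its basis functions would square the answer. We instead expand around a small core of the network, and find one linear space that serves all networks with that core.

## 5 Stable Amplification

**Definition 5.1.** A *memory* is a block $h'_t=\tanh(W'h'_{t-1}+U'\bar x_t)$ with $h'_0=0$ and $\|W'\|_{1,1}+\|U'^\top\|_{2,1}\le1/2$, together with a *signal*

$$s_t=\langle\omega,h'_{t-1}\rangle+\langle\omega',\bar x_t\rangle,\qquad\|\omega\|_1+\|\omega'\|\le1.$$

It *computes $f$ with delay $q$* if $s_t=f(\bar x_{t-q})$ for all inputs and times, where $\bar x_t=0$ for $t\le0$.

Points $\bar x^1,\dots,\bar x^N$ of norm at most $1/2$ *can be stored at amplitude $A$ with delay $q$* if, for every $y\in\{\pm1\}^N$, some memory computes with delay $q$ a function satisfying $f(\bar x^\alpha)=y_\alpha A$ for all $\alpha$.

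Necessarily $f(0)=0$. Scaling the signal shows that the amplitude can always be decreased.

**Theorem 5.2.** *There are absolute constants $b_0,\sigma_0,C_0$ with the following property. Let $b\ge b_0$, $\sigma\ge\sigma_0$ and $r\ge C_0\ln^2\sigma$. If $N$ points of $\mathbb R^{d-2}$ can be stored at amplitude $C_0(\ln^2\sigma)/R$ with delay at most $r/2$, then $\mathcal F$ shatters $N$ sequences.*

**Theorem 5.3.**

1. *In $\mathbb R^N$, some $N$ points can be stored at amplitude $1/(2\sqrt N)$ with delay $0$.*
2. *Let $0<\eta<1/2$ and $d\ge\max\{3,\ln^2R\}$. Suppose $\rho=\log_dR$ is large enough in terms of $\eta$. Then at least $R^{(1-2\eta)\kappa/\ln\rho}$ points of $\mathbb R^{d-2}$ can be stored at amplitude $R^{-1+\eta/2}$ with delay at most $\ln\rho$.*

The proofs are in Appendix B.

## 6 Covering of Light Systems

After a few heavy units are removed from an RNN, the rest is contractive. We regard it as a system driven by the input and by the heavy units.

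**Definition 6.1.** Fix $B,D\ge3$ and a horizon $T$. A *light system* is a recursion $h_t=\tanh(Wh_{t-1}+Vu_t)$ with $h_0=0$ and drive $u_1,\dots,u_T\in[-1,1]^D$, whose *masses*

$$a_j=\sum_i|W_{ji}|+\sum_i|W_{ij}|+\sum_i|V_{ji}|$$

satisfy $\sum_ja_j\le B$ and $a_j\le\min\{1/4,B/j\}$. A *readout* is a function $u\mapsto\langle v,h_T\rangle$ with $\|v\|_\infty\le1$.

Functions of the drive are measured in the supremum norm. Fix $0<\nu<1/\kappa$.

**Definition 6.2.** A set of functions bounded by $1$ is *$L$-thin* if, for every integer $l\ge1$, it lies within distance $(L/l)^{\nu l}$ of a linear space of dimension at most $e^l$.

**Lemma 6.3.** *Let $\mathcal A_1,\dots,\mathcal A_m$ be $L$-thin, and let $p\ge1$ be an integer. All products $f_1\cdots f_m$ with $f_i\in\mathcal A_i$ lie within $(2p)^m(mL/p)^{\nu p}$ of one linear space of dimension at most $(6p)^me^p$.*

**Lemma 6.4.** *In a light system, let $\mathcal A_t$ consist of the constant $1$ and the coordinates of $h_t$ and $u_{t+1}$, where $u_{T+1}=0$. Every $\mathcal A_t$ is $L$-thin with $L=C_\nu\ln(BD)$, where $C_\nu$ depends only on $\nu$.*

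**Theorem 6.5.** *Let $\eta>0$ and $T\le2\Lambda$. Suppose $\rho=\Lambda/\ln(BD)$ is large enough in terms of $\eta$. The readouts of all light systems have an $e^{-\Lambda}$-cover whose log cardinality is at most $\exp\big((\kappa+\eta)\Lambda/\ln\rho\big)$.*

The proofs are in Appendix C.

## 7 Application to Recurrent Neural Networks

**Theorem 7.1 (lower bounds).** *Let $b\ge b_0$, $\sigma\ge\sigma_0$, $d\ge3$ and $r\ge C_0\ln^2R$. Then $\mathcal F$ shatters $N$ sequences in each of the following cases.*

1. *$N=\min\{d-2,\lfloor cR^2/\ln^4\sigma\rfloor\}$, for an absolute constant $c>0$.*
2. *$N\ge R^{(\kappa-o(1))/\ln\log_dR}$, if $d\ge\ln^2R$ and $\log_dR\to\infty$.*

*Consequently, for every learner and every $n$, there is a distribution, certified almost surely by a member of $\mathcal F$, on which the expected test error is at least $\min\{1/4,(N-1)/(8n)\}$.*

**Theorem 7.2 (upper bounds).** *For every distribution, with probability $1-\delta$, every $F\in\mathcal F$ that certifies the $n$ training examples has test error $O\big((H+\ln(1/\delta))/n\big)$. Either of the following values of $H$ may be used.*

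1. *$H=b^8R^2\ln^3(bRn)$, for every $d$.*
2. *$H=R^{(\kappa+o(1))/\ln\rho}$, as $\rho=\ln R/\ln(bd)\to\infty$.*

For fixed $b$, these two theorems give Theorem 1.1. They also cover the intermediate dimensions up to a constant in the exponent. For large $R$ and all $d\ge\ln^2R$, both sample complexities are

$$R^{\Theta(1/\ln(2+\log_dR))}.$$

To see this, use part 2 of each theorem when $\log_dR$ exceeds a large constant, and part 1 otherwise.

## 8 Conclusion

For tanh RNNs, the data-dependent conditions of Wei and Ma determine a resolution $1/R$, and a constant-size network attains it up to logarithms. The sample complexity at this resolution is $\widetilde\Theta(R^2)$ in high dimension and subpolynomial in low dimension.

Since tanh satisfies their hypotheses, our lower bounds limit every improvement of their general RNN theorem. Our subpolynomial upper bound uses analyticity, which they do not assume. We have not optimized the dependence on $b$, and we do not claim sharpness for $d<\ln^2R$. The exact exponent when $d=R^\alpha$ with $0<\alpha<2$ is not determined here.

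## A Missing Proofs for Section 7

**Proof of Theorem 7.1.** The shattering claims follow by combining Theorems 5.2 and 5.3. In the second case, $C_0\ln^2\sigma\le R^{\eta/2}$ and $\ln\log_dR\le r/2$ for large $R$, and $\eta$ is arbitrary.

The error bound is the argument of Ehrenfeucht et al. (1989). Label the shattered sequences independently and uniformly. If $n\le N/2$, give each sequence mass $1/N$. Otherwise, give mass $1/(2n)$ to each of $N-1$ sequences and the remaining mass to the last one. Each sequence of mass $1/N$ or $1/(2n)$, respectively, is unseen with probability at least $1/2$. The learner then errs on it with probability $1/2$. Some labeling is at least as bad as the average. ∎

For the upper bounds, put $\zeta=1/(8b^2R)$. Say that $F'$ *tracks* $F=(W,U,Y)$ at $x$ if there are vectors $\tilde h_t$, with $\tilde h_0=0$, such that

$$\|\tilde h_t-\tanh(W\tilde h_{t-1}+Ux_t)\|\le\zeta\ \text{ for all }t,\qquad|\langle Y,\tilde h_r\rangle-F'(x)|\le\zeta.$$

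**Lemma A.1.** *If $F$ certifies $(x,y)$ and $F'$ tracks $F$ at $x$, then $yF'(x)\ge\gamma/2$.*

*Proof.* Let $\Delta_t=\tilde h_t-h_t$. Since $|\tanh''|\le1$ and $\|W\|_{\rm op}\le b$,

$$\Delta_t=S_tW\Delta_{t-1}+\xi_t,\qquad\|\xi_t\|\le\zeta+b^2\|\Delta_{t-1}\|^2.$$

Thus $\Delta_t=\sum_{s=1}^tQ_{t\leftarrow s}\xi_s$. Since $b^2(2\sigma r\zeta)^2\le\zeta$, induction gives $\|\Delta_t\|\le2\sigma r\zeta$. Hence $|F'(x)-F(x)|\le\zeta+2b\sigma r\zeta\le\gamma/2$. ∎

Permuting units and adding units with zero weights affect neither the output nor certification. We do both freely.

**Proof of Theorem 7.2, part 1.** We use Theorem 4 of Zhang (2002). On any $m$ points of the unit ball, the linear functions of norm at most $a$ have an $\ell_\infty$ cover at scale $\alpha$ whose log cardinality is $O\big((a/\alpha)^2\ln(m(2+a/\alpha))\big)$.

Fix $2n$ examples. Let $\epsilon=\zeta/(Cb)$ for a large constant $C$, and let $k=\lceil b^2/\epsilon^2\rceil=O(b^8R^2)$. Sort the units so that

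$$\sum_i|W_{ji}|+\sum_i|W_{ij}|+\|U_j\|\le3b/j.$$

Then $|h_{t,j}|\le3b/j$. So $\|h_t\|\le4b$, and the coordinates of $h_t$ beyond $k$ have norm at most $3\epsilon$. We record three pieces of data about a network.

- **For $W$,** record the $k$ largest entries of its leading $k\times k$ block, with their positions, to precision $\epsilon/\sqrt k$. The other entries have size at most $3b/k$ and total size at most $b$. This determines $W$ within $O(\epsilon)$ in Frobenius norm.
- **For $Y$,** record its first $k$ coordinates to precision $\epsilon/\sqrt k$.
- **For $U$,** record for each $j\le k$ an element of Zhang's cover on the $2nr$ input vectors, with $a=3b/j$ and $\alpha=\epsilon/\sqrt{j(1+\ln k)}$. This determines every $Ux_t$ in the sample within $O(\epsilon)$.

The records partition $\mathcal F$ into cells, whose number has logarithm $O(k\ln^2k\,\ln(knr))=O(H)$. If $F$ and $F'$ share a cell, the hidden states of $F'$ satisfy the tracking inequalities with error $O(b\epsilon)\le\zeta$ on all $2n$ examples.

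Now apply the double-sample argument (Blumer et al., 1989). Let $\beta\ge8/n$. The probability that some network certifies the sample and has test error above $\beta$ is at most twice the probability that some network certifies the sample and errs on at least $\beta n/2$ of $n$ fresh examples.

Condition on the $2n$ examples, and split them at random. For each cell, mark the examples on which some member errs. By Lemma A.1, the second event requires a cell with at least $\beta n/2$ marked examples, all in the fresh half. For each cell this has probability at most $2^{-\beta n/2}$. A union bound completes the proof. ∎

**Proof of Theorem 7.2, part 2.** Put $B=3b\sqrt d$, $K=\lceil4B\rceil$ and $D=d+K$. The masses of $(W,U)$, defined as in Definition 6.1, sum to at most $B$. Call the $K$ units of largest mass *heavy*. The other units, sorted by mass, form a light system with drive $u_t=(x_t,h_{t-1}^{\rm heavy})$.

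Let $\epsilon=e^{-\Lambda}=(bd)^{-C}/R$ for a large constant $C$, and let $T=\lceil\ln(B/\epsilon)\rceil$. The light recursion contracts by $1/4$ in $\ell_1$. Computing its state from only the last $T$ drives, padded with initial zeros if necessary, therefore causes an $\ell_1$ error of at most $B4^{-T}\le\epsilon$.

The light units enter the heavy units and the output through $K+1$ linear functionals. After truncation and division by $b$, these are readouts. Record an element of the cover from Theorem 6.5 for each of them. Also record, to precision $\epsilon$, the heavy-to-heavy weights and the heavy parts of $U$ and $Y$.

We have $\Lambda=(1+o(1))\ln R$ and $\Lambda/\ln(BD)=\Theta(\rho)$. So the number of cells has logarithm at most

$$(K+1)R^{(\kappa+o(1))/\ln\rho}+K(K+d+1)\ln(3b/\epsilon)=R^{(\kappa+o(1))/\ln\rho}.$$

Suppose $F$ and $F'$ share a cell, and fix any $x$. Take the heavy coordinates of $\tilde h_t$ from $F'$. Obtain its light coordinates by running the light system of $F$ on the drive produced by $F'$.

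The light coordinates obey the recursion of $F$ exactly. The two light systems receive the same drive, so each heavy coordinate, and the output, has error at most $(K+d+4b)\epsilon$. For large $C$, it follows that $F'$ tracks $F$ at every $x$.

For each cell, let $Z$ be the open set of examples on which some member has margin below $\gamma/2$. If a member $F$ certifies the sample, then the sample avoids $Z$ by Lemma A.1. Also, $Z$ contains every error of $F$. A fixed set of probability above $\beta$ is avoided with probability at most $e^{-\beta n}$. A union bound over the cells completes the proof. ∎

## B Missing Proofs for Section 5

The amplifier has state $v=(z,w)\in\mathbb R^2\times\mathbb R^2$. It receives a scalar $\lambda$, a signal $s$, and an instruction $\iota\in\{1,2,3,4\}$. With $\Psi$ as in (2), the intended updates are

$$P_1=(z,se_1),\qquad P_2=(z,\Psi(z,\lambda)),\qquad P_3=(z,2w),\qquad P_4=(z+w,0).$$

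We call the first two *loads*, the third a *doubling*, and the fourth an *addition*.

**Claim B.1.** *There are fixed matrices $M,M'$ and a fixed vector $\beta$ such that, for each $\iota$, the second-order Taylor polynomial at the origin of*

$$(v,\lambda,s)\mapsto M\tanh\big(M'(v,\lambda,s)+\iota\beta\big)$$

*is $P_\iota$.*

*Proof.* The twelve functions $\beta\mapsto\tanh^{(k)}(\iota\beta)$, with $0\le k\le2$ and $1\le\iota\le4$, are linearly independent. Indeed, in a nontrivial combination, take the largest $\iota$ that occurs, and then the largest $k$ that occurs with it. This term has a pole of order $k+1$ at $\mathrm i\pi/(2\iota)$, which no other term can cancel.

So there are twelve real numbers $\beta_j$ at which the evaluation matrix is invertible. A combination $\sum_jc_j\tanh(\xi+\iota\beta_j)$ can therefore have any prescribed second-order Taylor polynomial in $\xi$, separately for each $\iota$. Each coordinate of each $P_\iota$ is a linear combination of linear forms and their squares. Use one group of twelve units for each form. ∎

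We use hidden units $h_t=\tanh(M'(v_{t-1},\lambda_t,s_t)+\iota_t\beta)$ and state $v_t=Mh_t$. A *round of gain $g=2^k$* consists of a load, $k$ doublings and an addition, with $\lambda$ and $s$ held constant. Let $\psi(z)$ be the loaded value, which is either $se_1$ or $\Psi(z,\lambda)$.

**Claim B.2.** *Let $c$ be a sufficiently small absolute constant. Suppose $g\theta\le c$ and $|\lambda|,|s|\le\theta$. If the load is $P_1$, suppose also that $g|s|\le\theta$. On $\|v\|\le2\theta$, the map $\Phi$ computed by the round satisfies*

$$\Phi(z,w)=(z+g\psi(z),0)+O(g\theta^3),\qquad D\Phi=\begin{pmatrix}I+gD\psi(z)&0\\0&0\end{pmatrix}+O(g\theta^2).$$

*Jacobians between states within the round have norm $O(g)$. Those starting at the beginning of the round have norm $O(1)$. The implied constants do not depend on $c$.*

*Proof.* After the load and $i$ doublings, use the coordinates $(z,2^{k-i}w)$. In these coordinates the intended load is $(z,g\psi(z))$, each intended doubling is the identity, and the addition is unchanged. The intended states have norm $O(\theta)$. The intended load and addition have derivatives of norm $O(1)$.

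As long as the state is $O(\theta)$, Claim B.1 bounds the error of the step leading to index $i$ by $O(2^{k-i}\theta^3)$, and the error of its derivative by $O(2^{k-i}\theta^2)$. For the addition, the errors are $O(\theta^3)$ and $O(\theta^2)$. Over the round these sum to $O(g\theta^3)$ and $O(g\theta^2)$.

Since $g\theta^2\le c^2$, induction keeps the state $O(\theta)$ throughout. This proves the two formulas, and shows that all partial Jacobians are $O(1)$ in the new coordinates. Undoing the scaling costs a factor of at most $g$. It costs nothing for a Jacobian that starts at the beginning of the round. ∎

**Proof of Theorem 5.2.** Let $G$ be the largest power of two that is at most $\sigma/C_1$, and let $m=\lfloor c_1r/\ln\sigma\rfloor$. Here $C_1$ is a large constant and $c_1$ is a small one, both chosen after $c$. Put

$$\theta_0=\min\Big\{\gamma,\frac c{mG}\Big\},\qquad\epsilon=\frac{\theta_0}{mG}=O\Big(\frac{\ln^2\sigma}R\Big).$$

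For large $C_0$, the given points can be stored at amplitude $\epsilon$. We first describe a program that starts at $v=0$ and receives the constant signal $s=y\epsilon$. The program does not depend on $y$.

*Accumulation.* Run $m$ rounds of gain $G$ with load $P_1$ and $\lambda=0$. Apply Claim B.2 with $\theta=\theta_0$, and note that $mG\theta_0^2\le c^2$. By induction, the state after $j$ rounds is

$$\big(y(j/m)\theta_0e_1,\,0\big)+O(jG\theta_0^3).$$

The final error is $O(c^2\theta_0)$. Each round has Jacobian norm at most $1+O(G\theta_0^2)$, so every product of consecutive round Jacobians is $O(1)$.

*Separation.* Skip this phase if $\theta_0=\gamma$. Otherwise, while $\theta_j\le c$, let $g_j$ be the largest power of two that is at most $\min\{G,c/\theta_j\}$. Run a round of gain $g_j$ with load $P_2$ and $\lambda=\theta_j$, and set $\theta_{j+1}=\theta_j+g_j\theta_j^2$.

The matrix $A_y+I$ is nilpotent. Hence there is a norm $\|\cdot\|_y$ on $\mathbb R^2$ in which $A_y+I$ has operator norm at most $1/2$. We scale it so that $\|z\|\le\|z\|_y\le O(\|z\|)$. Then $\|I+aA_y\|_y\le1-a/2$ for $0\le a\le1$. Extend it to states by $\|(z,w)\|_y=\|z\|_y+\|w\|$.

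Let $v_j^*=(y\theta_je_1,0)$, and consider the ball of radius $c_2\theta_j$ around it in this norm. On this ball, $D_z\Psi=\theta_jA_y+O(c_2\theta_j)$. Choose $c_2\le1/2$ small, and then $c$ small in terms of $c_2$. Claim B.2 gives, throughout the ball,

$$\|D\Phi\|_y\le1-\tfrac12g_j\theta_j+O\big(g_j\theta_j(c_2+\theta_j)\big)\le1-\tfrac14g_j\theta_j.$$

It also gives $\Phi(v_j^*)=v_{j+1}^*+O(g_j\theta_j^3)$. So every point of the ball is mapped to within

$$(1-\tfrac14g_j\theta_j)c_2\theta_j+O(g_j\theta_j^3)\le c_2\theta_{j+1}$$

of $v_{j+1}^*$. Accumulation ends inside the first ball. The trajectory therefore stays in these balls, and every product of consecutive round Jacobians is $O(1)$.

*Margin.* At the end, $yz_1\ge c/2$ if separation was run, and $yz_1\ge\gamma/2$ otherwise. In both cases the output $(2/c)z_1$ has margin at least $\gamma$.

*Length.* During separation, $g_j\theta_j\ge\min\{G\theta_j,c/2\}$. Doubling the scale from a value $\theta$ thus takes $O(1+1/(G\theta))$ rounds. Since $\theta_0=c/(mG)$, the phase has $O(m+\ln\sigma)$ rounds. Every round has $O(\ln\sigma)$ steps. For small $c_1$ and large $C_0$, the whole program has at most $r/2$ steps, and $m\ge1$.

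*The sequences.* Prefix the program with additions, at $\lambda=0$, to reach length $r$. For the stored point $\bar x^\alpha$, use the inputs $x_t=(\iota_t/8,\lambda_t,\bar x_t)$. Here $\bar x_t$ switches permanently from $0$ to $\bar x^\alpha$ exactly $q$ steps before the program starts, where $q$ is the delay. These inputs have norm at most $1$ and do not depend on the labels.

Given a labeling, feed the signal of the corresponding memory into the amplifier. The signal is $0$ during the prefix and $y_\alpha\epsilon$ afterwards. During the prefix the state is exactly $0$, and each step has the idempotent Jacobian $(z,w)\mapsto(z+w,0)$. All weight norms are at most an absolute constant $b_0$.

*Jacobians.* Apart from prefix steps, a Jacobian between two amplifier states either lies within one round or factors into the end of a round, some whole rounds, and the beginning of a round. These three factors have norms $O(G)$, $O(1)$ and $O(1)$. Passing from states to hidden units costs a constant factor.

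Jacobians within the memory have norm at most $2^{-i}$ over $i$ steps. A Jacobian from the memory to the amplifier is a sum over the crossing time, so its norm is $O(G)\sum_i2^{-i}$. The amplifier does not feed the memory. Hence $\|Q_{t\leftarrow s}\|_{\rm op}=O(G)\le\sigma$ for large $C_1$. Take $\sigma_0=C_1$. ∎

**Proof of Theorem 5.3.** For part 1, take $\bar x^\alpha=e_\alpha/2$ and $\omega'=y/\sqrt N$, with no hidden units.

For part 2 we need a product gate. Given three signals $s,s',s''$ and $0<\mu\le1/9$, add the four units $\tanh(\mu(s\pm s'\pm s''))$. Their incoming weights use at most $12\mu$ of the norm budget. One step later they supply the signal

$$-\frac14\sum_{a,a'=\pm1}aa'\tanh\big(\mu(s+as'+a's'')\big)=-\frac18\int_{-\mu s}^{\mu s}\int_{-\mu s'}^{\mu s'}\int_{-\mu s''}^{\mu s''}\tanh'''(\xi_1+\xi_2+\xi_3)\,d\xi.$$

The identity uses that tanh is odd. Signals are bounded by $1$, and $-\tanh'''\in[1,2]$ on $[-1/3,1/3]$. So the new signal equals $\mu^3ss's''$ times a factor in $[1,2]$. In particular, it is exactly zero if one of the three inputs is zero.

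Let $\ell=(1-\eta)\kappa\ln R/\ln\rho$. As $\rho\to\infty$, both $\ell/\ln d$ and $d$ tend to infinity. Choose $p=3^q$ with $\frac19\ln d<\ell/p\le\frac13\ln d$. Put $k=\lfloor e^{\ell/p}\rfloor$ and $N=k^p$. Then

$$(1-o(1))\ell\le\ln N\le\ell,\qquad p\le\rho\le\sqrt d,\qquad pk\le d-2,\qquad\ln p=O(\ln k).$$

Divide $pk$ coordinates into $p$ groups of size $k$. For $\alpha\in[k]^p$, let $\bar x^\alpha$ have the entry $1/(2\sqrt p)$ at position $\alpha_j$ of group $j$, and zeros elsewhere.

The signals at level $0$ are the coordinates. At level $i\le q$, divide the groups into consecutive blocks of $3^i$ groups. For each block and each word in $[k]^{3^i}$, apply a gate to the three signals of level $i-1$ that belong to the three thirds of that word. Use

$$\mu_i=\frac1{24qp\,k^{3^i}}.$$

Level $i$ has at most $pk^{3^i}$ gates, so the total norm is at most $1/2$. Its signals have delay $i$.

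On $\bar x^\alpha$, a signal of level $i$ vanishes unless its word agrees with $\alpha$ on its block. In that case it takes a common value $\chi_i$, with $\chi_0=1/(2\sqrt p)$ and $\chi_i\ge(\mu_i\chi_{i-1})^3$. Therefore

$$\ln\frac1{\chi_q}\le p\ln(2\sqrt p)+\sum_{i=1}^q3^{q-i+1}\big(3^i\ln k+\ln(24qp)\big)=(3q+O(1))\ln N.$$

Combine the $N$ signals of level $q$ with coefficients $y_\alpha/N$. This stores the labels at amplitude $\chi_q/N$. Since $3q\le(\ln\rho)/\kappa$,

$$\ln(N/\chi_q)\le\big((\ln\rho)/\kappa+O(1)\big)\ell=(1-\eta+o(1))\ln R.$$

The delay is $q\le\ln\rho$. ∎

## C Missing Proofs for Section 6

Write $\epsilon_l=(L/l)^{\nu l}$ and $\epsilon_0=1$.

**Proof of Lemma 6.3.** For each $\mathcal A_i$, replace the space at level $l$ by the sum of the spaces up to that level. The new spaces are nested and have dimension at most $2e^l$. Let $\pi_lf$ be a best approximation at level $l$, with $\pi_0f=0$. The increment $f^{(l)}=\pi_{l+1}f-\pi_lf$ has norm at most $2\epsilon_l$, and lies in a fixed space of dimension at most $6e^l$.

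Approximate $f_1\cdots f_m$ by

$$\sum_{l_1+\dots+l_m<p}f_1^{(l_1)}\cdots f_m^{(l_m)}.$$

There are at most $p^m$ tuples, so this sum lies in a fixed space of dimension at most $(6p)^me^p$. Expanding one factor at a time shows that the remainder is

$$\sum_{i=1}^m\ \sum_{l_1+\dots+l_{i-1}<p}f_1^{(l_1)}\cdots f_{i-1}^{(l_{i-1})}\,(f_i-\pi_{l_i}f_i)\,f_{i+1}\cdots f_m,$$

where $l_i=p-\sum_{j<i}l_j$. By convexity of $x\ln x$,

$$\prod_{j\le i}\epsilon_{l_j}\le(iL/p)^{\nu p}\le(mL/p)^{\nu p}.$$

The claim follows from $\sum_{i\le m}(2p)^{i-1}\le(2p)^m$. ∎

**Proof of Lemma 6.4.** For $l\le L$ the zero space suffices, so let $l>L$. We use induction on $t$. The set $\mathcal A_0$ spans a space of dimension at most $D+1\le e^l$.

Suppose $\mathcal A_{t-1}$ is $L$-thin. Put the constant, the coordinates of $u_{t+1}$, and the first $\lfloor e^l/3\rfloor$ coordinates of $h_t$ into the approximating space. This uses at most $e^l/2$ dimensions.

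Every other coordinate of $h_t$ is $\tanh z$, where $z$ is a combination of elements of $\mathcal A_{t-1}$ whose coefficients have $\ell_1$ norm at most $a=3Be^{-l}\le e^{-l/2}$. The Taylor coefficients of tanh are bounded by $1$. Since $\nu<3$, the terms of degree above $M=\lceil6\ln l\rceil$ contribute at most $a^M\le l^{-3l}\le\epsilon_l/2$.

For each degree $1\le m\le M$, apply Lemma 6.3 with

$$p=l-\lceil M\ln(6l)+\ln(2M)\rceil=l-O(\ln^2l).$$

Together these spaces have dimension at most $M(6l)^Me^p\le e^l/2$.

We have $\epsilon_p\le\epsilon_le^{O(\ln^3l)}$. Also, $\ln m\le\kappa m$ for every positive integer $m$, so $m^{\nu p}\le e^{\nu\kappa ml}$. The total error from these degrees is at most

$$\sum_{m=1}^Ma^m(2l)^mm^{\nu p}\epsilon_p\ \le\ \epsilon_l\,e^{O(\ln^3l)}\sum_{m\ge1}\big(6Bl\,e^{-(1-\nu\kappa)l}\big)^m.$$

Since $\nu\kappa<1$ and $l>C_\nu\ln(BD)$, this is at most $\epsilon_l/2$ for large $C_\nu$. ∎

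For the rest of this appendix, assume the setting of Theorem 6.5, with asymptotics as $\rho\to\infty$. For every fixed $a$,

$$(\ln\rho)^a\ln(BD\Lambda)=o(\Lambda),\tag{3}$$

because $\ln(BD)=\Lambda/\rho$ and $\rho\le\Lambda$.

The *weight* of a polynomial is the sum of the absolute values of its coefficients. The *core* of a light system is the light system formed by its first

$$J=\lceil4B\exp(\Lambda/\ln^2\rho)\rceil$$

units. We write $h^0$ and $Q^0$ for the states and Jacobians of the core.

**Claim C.1.** *Every readout is within $e^{-2\Lambda}$ of a polynomial of degree $O(\ln^2\rho)$ and weight $e^{o(\Lambda)}$ in the entries of $u$, $h^0$ and $Q^0$.*

*Proof.* Multiply the rows of $W$ and $V$ beyond $J$ by a complex parameter $\tau$. This gives $W(\tau)=W_0+\tau W_1$ and $V(\tau)=V_0+\tau V_1$.

For $|\tau|\le\tau_0=J/(4B)$, every row of $(W(\tau),V(\tau))$ has $\ell_1$ norm at most $1/4$. We have $|\tanh z|\le2|z|$ for complex $|z|\le1/4$. By induction, the states are holomorphic in $\tau$ and bounded by $1$, and the readout is bounded by $2\tau_0B\le J$.

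Let $m=\lceil3\ln^2\rho\rceil$. By Cauchy's estimate, the Taylor polynomial of order $m$ at $\tau=0$ has error at most $J\tau_0^{-m}\le e^{-2\Lambda}$ at $\tau=1$. Its constant term is $\sum_{j\le J}v_jh^0_{T,j}$, which has weight at most $J=e^{o(\Lambda)}$.

For the other terms, let a dot denote $d/d\tau$. Then $\dot S_t=-2\operatorname{diag}(h_t\dot h_t)$, and

$$\dot h_t=\sum_{s\le t}Q_{t\leftarrow s}S_s(W_1h_{s-1}+V_1u_s),$$

$$\dot Q_{t\leftarrow s}=\sum_{s<i\le t}Q_{t\leftarrow i}\big(\dot S_iW(\tau)+S_iW_1\big)Q_{i-1\leftarrow s}.$$

The entries of $W$ and $V$ have total absolute value at most $B$. So each entry of $\dot h$ or $\dot Q$ is a polynomial of degree $O(1)$ and weight $(TB)^{O(1)}$ in $\tau$ and the entries of $u,h,Q$. The same holds for the first derivative of the readout, which equals

$$\big\langle v,\ S_T\big(W(\tau)\dot h_{T-1}+W_1h_{T-1}+V_1u_T\big)\big\rangle.$$

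By the product rule, its derivatives of orders $1,\dots,m$ have degree $O(m)$ and weight $(mTB)^{O(m)}$. This weight is $e^{o(\Lambda)}$ by (3).

Finally, set $\tau=0$. The first $J$ units agree with the core, and the others vanish. For $t>s$, the rows of $Q_{t\leftarrow s}$ beyond $J$ vanish. Its first $J$ rows are the product of $Q^0_{t\leftarrow s+1}S^0_{s+1}$ and the first $J$ rows of $W$. Each of these entries is a polynomial in the core quantities of degree at most $3$ and weight at most $1$. ∎

**Claim C.2.** *There is a set $\mathcal K$ of $\exp(O(\Lambda/\ln^4\rho))$ functions bounded by $1$, depending only on the core, with the following property. Each entry of each $Q^0_{t\leftarrow s}$ is within $(T+1)^2e^{-3\Lambda}$ of a sum $\sum_{f\in\mathcal K}fP_f$. Here the $P_f$ are polynomials in $h^0$ of degree $O(\ln^4\rho)$ and total weight $(TB)^{O(\ln^4\rho)}$.*

*Proof.* All matrices in this proof belong to the core, and we omit the superscript. Let $k=\lceil B^2\exp(2\Lambda/\ln^4\rho)\rceil$. Write $W=W'+W''$, where $W'$ keeps the $k$ entries of largest absolute value. Then

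$$\|W''\|_{\rm op}\le\|W''\|_F\le B/\sqrt k\le\exp(-\Lambda/\ln^4\rho).$$

The matrices $W,W',W''$ have absolute row and column sums at most $1/4$, so their operator norms are at most $1/4$.

Define $Q''$ like $Q$, with $W''$ in place of $W$. Expanding according to the first and last use of $W'$ gives

$$\begin{aligned}Q_{t\leftarrow s}=Q''_{t\leftarrow s}&+\sum_{s<i\le t}Q''_{t\leftarrow i}S_iW'Q''_{i-1\leftarrow s}\\&+\sum_{s<i<i'\le t}Q''_{t\leftarrow i'}S_{i'}W'\,Q_{i'-1\leftarrow i}\,S_iW'Q''_{i-1\leftarrow s}.\end{aligned}$$

There are at most $(T+1)^2$ terms. Discard those in which some $Q''$ has more than $m'=\lceil3\ln^4\rho\rceil$ factors. Each discarded term has norm at most $e^{-3\Lambda}$.

The middle Jacobian is used only through entries whose row is a nonzero column of $W'$ and whose column is a nonzero row of $W'$. Over all times there are at most $k^2T^2$ such entries. Let $\mathcal K$ consist of these and the constant $1$.

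Apart from the middle Jacobian, each remaining term has at most $2m'+2$ factors $S_iW'$ or $S_iW''$. The entries of each factor are quadratic polynomials in $h^0$ of total weight at most $2B$. This gives the stated degree and weight. ∎

**Proof of Theorem 6.5.** We may assume $\eta<\kappa$. Choose $\nu<1/\kappa$ such that $\nu(\kappa+\eta/2)=1+\eta'$ with $\eta'>0$, and take $L$ from Lemma 6.4.

Substitute Claim C.2 into Claim C.1. The variables in Claim C.1 are bounded by $1$, so the substitution causes an error of $e^{-3\Lambda+o(\Lambda)}$. By (3), the result is a linear combination, of total weight $e^{o(\Lambda)}$, of functions of the form

$$\big(\text{a product of }O(\ln^2\rho)\text{ elements of }\mathcal K\big)\times\big(\text{a product of }M\text{ elements of }\textstyle\bigcup_t\mathcal A_t\big).$$

Here $M=O(\ln^6\rho)$, and the $\mathcal A_t$ are the thin sets of the core. Shorter products are padded with the constant $1$.

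For each of the $(T+1)^M$ choices of times, apply Lemma 6.3 with $p=\lceil(\kappa+\eta/2)\Lambda/\ln\rho\rceil$. Since $p/(ML)=\rho^{1-o(1)}$, the error for each product is at most

$$(2p)^M(ML/p)^{\nu p}=e^{-(1+\eta'-o(1))\Lambda}.$$

It follows that all readouts of all systems with this core lie within $e^{-\Lambda}/4$ of a single linear space. Its dimension is at most

$$|\mathcal K|^{O(\ln^2\rho)}(T+1)^M(6p)^Me^p=\exp\big(p+o(\Lambda/\ln\rho)\big).$$

Readouts are bounded by $B$. The ball of radius $B+1$ in this space has an $e^{-\Lambda}/2$-cover whose log cardinality is $O(\Lambda)$ times the dimension.

It remains to reduce to finitely many cores. Round the $J^2+JD$ core weights toward zero, to multiples of $e^{-\Lambda}/(8(J^2+JD))$. The system remains light. The change $\Delta_t$ in its state satisfies

$$\|\Delta_t\|_1\le\tfrac14\|\Delta_{t-1}\|_1+e^{-\Lambda}/8,$$

so every readout changes by at most $e^{-\Lambda}/6$. The number of rounded cores has logarithm $O((J^2+JD)\Lambda)=\exp(o(\Lambda/\ln\rho))$.

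The union of the covers over all rounded cores is therefore an $e^{-\Lambda}$-cover. For large $\rho$, its log cardinality is at most $\exp((\kappa+\eta)\Lambda/\ln\rho)$. ∎
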